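\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\UA}{\mathrm{UA}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\diam}{\mathrm{diam}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\wh}{\widehat}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{From subtrees to seeds: a sharp locality threshold\\ in the uniform attachment model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A large uniform attachment tree remembers its seed, and the known tests for the seed use global features of the tree. We determine how local a test can be. For any two fixed seeds, the counts of all subtrees of diameter at most four have asymptotically the same joint law in total variation. The counts of subtrees of diameter at most five distinguish the seeds asymptotically as well as the whole tree does. The same jump occurs between the multisets of balls of radius two and of radius three. We also locate, up to a factor of order $\log\log n$, the number of vertices that the counted subtrees must be allowed to have. Finally, finding the first vertex with a fixed error probability takes $\exp(\Theta(\sqrt{\log n}))$ candidates given the balls of radius two, and a bounded number given the balls of radius three.
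\end{abstract}

\section{Introduction}\label{sec:intro}

In the uniform attachment model, a tree grows from a finite seed tree $S$ by repeatedly joining a new vertex to a uniformly chosen old one. Write $\UA(n,S)$ for the tree when it has $n$ vertices, and $\UA(n)$ if the seed is a single vertex. Bubeck, Eldan, Mossel and R\'acz~\cite{BEMR} proved that the seed is never forgotten. With trees regarded up to isomorphism, the limit
\[
\delta(S,T)=\lim_{n\to\infty}\TV\big(\UA(n,S),\UA(n,T)\big)
\]
is positive whenever $S$ and $T$ are non-isomorphic and have at least three vertices. Their tests use the sizes of the pieces into which a few edges cut the tree. They emphasize that these statistics are global, unlike the degree statistics that work for preferential attachment. We ask whether this is forced: how much can local observations reveal about the seed?

\medskip

For trees $\tau$ and $G$, let $N_\tau(G)$ be the number of subgraphs of $G$ isomorphic to $\tau$. Put
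\[
\sD_d(G)=\big(N_\tau(G):\diam(\tau)\le d\big),\qquad \sV_s(G)=\big(N_\tau(G):|\tau|\le s\big).
\]
Let $\sB_r(G)$ be the multiset of the balls of radius $r$ around the vertices of $G$, each taken up to rooted isomorphism. For a statistic $\Phi$, define
\[
\delta_n(\Phi;S,T)=\TV\big(\Phi(\UA(n,S)),\Phi(\UA(n,T))\big).
\]
Our main result is that the information about the seed passes from nothing to everything in a single step, and at a bounded diameter.

\begin{theorem}\label{thm:main}
For any two fixed seeds $S$ and $T$,
\[
\lim_{n\to\infty}\delta_n(\sD_d;S,T)=\begin{cases}0&\text{if } d\le4,\\ \delta(S,T)&\text{if } d\ge5,\end{cases}
\qquad
\lim_{n\to\infty}\delta_n(\sB_r;S,T)=\begin{cases}0&\text{if } r\le2,\\ \delta(S,T)&\text{if } r\ge3.\end{cases}
\]
\end{theorem}

In particular, no test based on the degree sequence, on the joint degrees of adjacent vertices, or on the lists of neighbors' degrees is asymptotically better than guessing. On a tree, $\sB_r$ is the histogram produced by $r$ rounds of color refinement from the constant coloring. So two rounds are useless, while three give an asymptotically optimal test.

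Although the counted subtrees can have bounded diameter, they cannot have bounded size.

\begin{theorem}\label{thm:size}
Let $S$ and $T$ be fixed seeds and let $s=s(n)$.
\begin{enumerate}[(a)]
\item If $s\le \frac{\log n}{20\log\log n}$, then $\delta_n(\sV_s;S,T)\to0$.
\item If $s/\log n\to\infty$, then $\delta_n(\sV_s;S,T)\to\delta(S,T)$.
\end{enumerate}
\end{theorem}

The same radius governs root finding. An \emph{$r$-local rule} looks at $\sB_r(\UA(n))$, chooses some types of balls, and selects all vertices whose ball has a chosen type. Let $\sigma_r(n,K)$ be the largest probability with which such a rule selects at most $K$ vertices, the first vertex among them. Let $\sigma_\infty(n,K)$ be the corresponding optimum for an algorithm that sees the whole tree, with the vertex names randomly permuted, and outputs at most $K$ vertices.

\begin{theorem}\label{thm:root}
\begin{enumerate}[(a)]
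\item As $n\to\infty$, we have $\sup_K|\sigma_3(n,K)-\sigma_\infty(n,K)|\to0$.
\item There is a constant $C$, and for each $\eps>0$ a constant $c>0$, such that
\[
\limsup_{n\to\infty}\sigma_2\big(n,e^{c\sqrt{\log n}}\big)\le\eps
\qquad\text{and}\qquad
\lim_{n\to\infty}\sigma_2\big(n,e^{C\sqrt{\log n}}\big)=1 .
\]
\end{enumerate}
\end{theorem}

Given the whole tree, a number of candidates depending only on the error probability suffices~\cite{BDL}. By part (a) the same is true given the balls of radius three.

\subsection{Our approach and the role of degree profiles}\label{sec:approach}

The \emph{profile} $\xi(v)$ of a vertex $v$ is the multiset of the degrees of its neighbors. It carries the same information as the ball of radius two around $v$. Counts of diameter four are determined by the profiles that occur. Counts of diameter five also say which profiles are adjacent.

The profile of an old vertex is random enough to serve as its name. We show that each of the first $n^{1/8}$ vertices has a profile that occurs nowhere else, so the counts of diameter five let us reassemble the tree on these vertices. Profiles also date vertices roughly. This allows us to mark a set of old vertices which every edge splits in nearly the same proportion as it splits the whole tree. These proportions determine the likelihood of any fixed seed up to a vanishing error.

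Forgetting is harder to prove, because $\sB_2$ lists the profiles of the seed vertices exactly and each of them is unique. The idea is that a profile dates a vertex only roughly. Among the first $\exp(c\sqrt{\log n})$ vertices there are many small subtrees with the same size and the same final degrees as the seed, and we hide the seed among them. The obstacle is that the seed has older children than these subtrees do, and the older children have much larger subtrees. We remove it in two stages. A pool of polylogarithmically many old vertices conceals the age of all but about $\log\log n$ children of the seed. The remaining children are few enough that we can afford to reveal them.

\subsection{Further related work}\label{sec:related}

The influence of the seed was first studied for preferential attachment~\cite{BMR,CDKM}, and later for affine attachment~\cite{MM}. Locating the seed or the root of a uniform attachment tree is the subject of~\cite{BDL,LP,DR,AFKLT,CDL}, and estimates of the early vertices are used in~\cite{BRRS} to detect correlation between two trees. The successful procedures in these works have access to the whole tree. Central limit theorems for degree counts and fringe subtree counts~\cite{Jan,HJ} suggest that finitely many such counts forget the seed. They do not give statements in total variation, nor do they reach the rare neighborhoods of the oldest vertices.

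Banerjee and Huang~\cite[Remark 2.6]{BH} ask whether a centrality score of bounded radius can yield bounded confidence sets for the root in models where the degree does not. Theorem~\ref{thm:root}(a) concerns a related but different setting, since our rule uses all the balls jointly and does not score each ball on its own.

Recovering a graph from $\sB_r$ is the shotgun assembly problem of Mossel and Ross~\cite{MR}; see also~\cite{JKRS}. From that literature we take the idea of gluing balls along unique overlaps, which~\cite{MR} use to assemble sufficiently dense Erd\H{o}s--R\'enyi graphs from radius three. Naming vertices through the degrees of their neighbors is an idea from canonical labeling that goes back to~\cite{BES}. In our setting a typical profile is far from unique, and only a small part of the tree is assembled. The formula for the posterior law of the history comes from~\cite{SZ,BDL,CX}.

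\section{Subtree counts and profiles: first results}\label{sec:first}

We collect some facts in Section~\ref{sec:prelim}. In Section~\ref{sec:small} we prove Theorem~\ref{thm:size}(a), which is the simplest instance of hiding the seed in the fluctuations of the rest of the tree.

\medskip

\textbf{Notation.} Throughout, $t=\log n$ and $[x]=\{1,\dots,\lfloor x\rfloor\}$, and ``whp'' means with probability tending to one as $n\to\infty$. In proofs we label vertices in order of arrival. Thus $\UA(n)$ is uniform among the $(n-1)!$ \emph{recursive trees} on $[n]$, in which each vertex other than $1$ has a parent with a smaller label. The \emph{subtree of $v$} consists of $v$ and its descendants. Its \emph{shape} is the recursive tree obtained by relabeling it in an order-preserving way.

\subsection{Preliminary facts}\label{sec:prelim}

The tree $\UA(n,S)$ is distributed as $\UA(n)$ conditioned on an event of probability $1/(|S|-1)!$. Hence whatever holds whp for $\UA(n)$ holds whp for $\UA(n,S)$. If $|S|<|T|$, then $\UA(n,S)$ is a mixture of the trees $\UA(n,S')$ with $|S'|=|T|$. Hence, to prove that a statistic forgets the seed, it is enough to compare seeds of equal size.

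The number of children of a vertex of $\UA(n)$ is a sum of independent Bernoulli variables with mean at most $t+1$. By Chernoff's bound, whp all degrees are at most $4t$. Whp the diameter is at most $21t$~\cite[Appendix C]{BEMR}. We also use two urn estimates~\cite[Facts 1 and 2]{BEMR}. If a P\'olya urn starts with $m$ balls, $i$ of them red with $1\le i<m$, then the number $B$ of red balls when there are $N$ in total satisfies
\begin{equation}\label{eq:urn}
(\E B^p)^{1/p}\le C(p)\,Ni/m,\qquad \P(B<xNi/m)\le Cx\qquad(p\ge1,\ x\ge0).
\end{equation}

The \emph{edge census} of $G$ is the multiset of the unordered pairs $\{\xi(u),\xi(v)\}$ over the edges $uv$ of $G$. The next three facts are proved in Appendix~\ref{app:facts}.

\begin{fact}\label{fact:counts}
The statistic $\sD_4$ is a function of $\sB_2$. The edge census is a function of $\sD_5$, and also a function of $\sB_3$.
\end{fact}

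\begin{fact}\label{fact:fringe}
Let $1\le m<n$. The expected number of vertices of $\UA(n)$ whose subtree has $m$ vertices is $n/(m(m+1))$. Any given shape on $m$ vertices is the shape of at least $n/(2(m+1)!)$ such subtrees, except with probability at most $\exp\big(-n/(8((m+1)!)^2)\big)$.
\end{fact}

Write $p_j(a)=\P(\Poi(a)=j)$ and, for $j\ge1$, $q_j(a)=\int_0^ap_{j-1}(x)\,dx=\P(\Poi(a)\ge j)$. Note that
\begin{equation}\label{eq:chi}
\sum_{j\ge0}\frac{p_j(x)^2}{p_j(y)}=\exp\left(\frac{(x-y)^2}{y}\right).
\end{equation}

\begin{fact}\label{fact:poisson}
Let $t$ be large, let $w=2\sqrt{t\log t}$, and let $t-\sqrt t\le b\le a\le t$. Then
\[
\sum_{j\ge1}\frac{(q_j(a)-q_j(b))^2}{q_j(b)}\le\frac{e^5(a-b)^2}{\sqrt t}.
\]
Moreover, $p_j(b)\ge t^{-3}$ if $|j-t|\le w+\sqrt t$, and $q_j(b)\ge t^{-3}$ if $1\le j\le t+w$.
\end{fact}

We use the standard embedding in continuous time (see, e.g.,~\cite{Pit}), in which every vertex gives birth to children at rate one. The resulting \emph{Yule tree} at a fixed time, started from $S$ and conditioned to have $n$ vertices, is distributed as $\UA(n,S)$. Started from one vertex, its size at time $a$ is geometric with parameter $e^{-a}$.

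Consider the children born to a given vertex during the last $a$ units of time before the tree is observed. By Poisson marking, the numbers of these children with degree $j=1,2,\dots$ are independent Poisson variables with means $q_j(a)$. Let $Q_a$ be the law of the multiset of their degrees. Given the degrees, their subtrees are independent. The subtree of a child of degree $j$, as an unlabeled rooted tree, has law
\[
\nu_{a,j}=\frac1{q_j(a)}\int_0^a\P\big(Y_x\in\cdot\,,\ \text{the root of $Y_x$ has $j-1$ children}\big)\,dx,
\]
where $Y_x$ is the Yule tree of age $x$ started from one vertex. Since $q_j(a)\le1$ and $\sum_jq_j(a)=a$, we have
\begin{equation}\label{eq:Qnu}
Q_a(\xi)\le e^{-a}\ \text{ for every multiset }\xi,\qquad \nu_{b,j}\le\frac{\nu_{a,j}}{q_j(b)}\ \text{ for }b\le a.
\end{equation}

\subsection{Small subtrees forget the seed: a proof of Theorem~\ref{thm:size}(a)}\label{sec:small}

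We may assume that $s=\lfloor t/(20\log t)\rfloor$ and $|S|=|T|=k$. Couple $G=\UA(n,S)$ and $G'=\UA(n,T)$ by giving each vertex $v>k$ the same parent in both.

Call the subtree of a vertex $v>k$ a \emph{twig} if it has $2s$ vertices and begins with a path of $s$ vertices that have exactly one child each. The other $s$ vertices form its \emph{crown}. Twigs are disjoint, they are the same in $G$ and $G'$, and changing the shapes of the crowns does not change which vertex sets form twigs. By Fact~\ref{fact:fringe}, whp the number $H$ of twigs is at least $n/(2(2s+1)!)-k\ge n^{0.9-o(1)}$.

Condition on everything except the shapes of the crowns. These shapes are then independent and uniform among $D=(s-1)!\le n^{0.05}$ possibilities. Let $m_R$ be the number of crowns of shape $R$. A subtree with at most $s$ vertices that meets a crown stays inside its twig. Let $u(R)$ be the vector counting such subtrees, by isomorphism type, for a crown of shape $R$. Then
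\[
\sV_s(G)=W+\sum_Rm_Ru(R),\qquad \sV_s(G')=W'+\sum_Rm_Ru(R),
\]
where $W$ and $W'$ are fixed by the conditioning. Only subtrees containing an edge of the seed contribute to $W-W'$. When all degrees are at most $4t$, it follows that $\|W-W'\|_1\le2k(4ts)^s\le2kn^{0.1}$. The coordinates of $W-W'$ that count vertices and edges are zero.

\begin{lemma}\label{lem:lattice}
For each tree $\tau$ with $3\le|\tau|\le s$, the coordinate vector $e_\tau$ can be written as $\sum_Rc_Ru(R)$ with integers $c_R$ such that $\sum_Rc_R=0$ and $\sum_R|c_R|\le4^s$.
\end{lemma}

\begin{proof}
For a rooted tree $\rho$ with at most $s$ vertices, let $\rho^\circ$ and $\rho^*$ be obtained by attaching to its root a path of $s$ and of $2s-|\rho|$ new vertices, respectively. Then $\rho^*$ has the form of a twig; let $R(\rho)$ be a shape for its crown. Extending a pendant path of at least $s$ vertices by one vertex adds one copy of every path with at most $s$ vertices, and nothing else. Therefore $u(R(\rho))-\sV_s(\rho^\circ)$ is an affine function of $|\rho|$.

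Root $\tau$ at a vertex that is not a leaf, and let $J$ range over the sets of leaves of $\tau$. There are at least two leaves, so the alternating sum of an affine function of $|J|$ vanishes. Hence
\[
\sum_J(-1)^{|J|}u\big(R(\tau-J)\big)=\sum_J(-1)^{|J|}\sV_s\big((\tau-J)^\circ\big).
\]
By inclusion and exclusion, the right side counts the subtrees of $\tau^\circ$ that contain every leaf of $\tau$, and hence all of $\tau$. It equals $e_\tau+\sum_{i=1}^{s-|\tau|}e_{\tau_i}$, where $\tau_i$ is $\tau$ with a path of $i$ vertices attached to its root. The coefficients on the left sum to zero and have total absolute value at most $2^s$. Downward induction on $|\tau|$ now gives the claim with the bound $2^s2^{s-|\tau|}$.
\end{proof}

By the lemma, whp $W-W'=\sum_Rc_Ru(R)$ for an integer vector $c$ with sum zero and $\|c\|_1\le n^{0.1+o(1)}$. The conditional distance between $\sV_s(G)$ and $\sV_s(G')$ is therefore at most the distance between the multinomial vector $(m_R)$ and its translate by $c$.

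Consider a translation that adds one to one coordinate and subtracts one from another. Given the sum $M$ of these two coordinates, it shifts a binomial variable with parameters $M$ and $1/2$ by one. This costs at most $(M+1)^{-1/2}$ in total variation, and $\E(M+1)^{-1/2}\le\sqrt{D/H}$. By the triangle inequality, translation by $c$ costs at most $\|c\|_1\sqrt{D/H}\le n^{-0.325+o(1)}$. This proves Theorem~\ref{thm:size}(a). \qed

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We first state three propositions and deduce the theorem from them. Their proofs occupy the remaining subsections.

\subsection{Sketches and seeds with a handle}\label{sec:props}

A \emph{sketch} of a tree $G$ on $n$ vertices is a probability measure $\lambda$ on its vertices, together with the subtree spanned by the support of $\lambda$. It is \emph{$\gamma$-accurate} if $|\lambda(C)-|C|/n|\le\gamma$ whenever $C$ is one of the two components left by deleting an edge of $G$.

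\begin{proposition}\label{prop:sketch}
From the edge census of $\UA(n)$ one can compute a weighted tree, whose vertices are profiles, with the following property. Whp each of these profiles belongs to exactly one vertex of $\UA(n)$, and under this identification the weighted tree is an $n^{-1/200}$-accurate sketch.
\end{proposition}

Let $G$ be $\UA(n)$ with its vertex names permuted uniformly at random. For fixed $k$, let $\pi$ be the conditional law, given $G$, of the sequence of the first $k$ vertices.

\begin{proposition}\label{prop:posterior}
Fix $k$ and let $\gamma_n\to0$ be positive. Suppose that a random sketch of $G$ is $\gamma_n$-accurate whp. Then from the sketch alone, without using the vertex names, one can compute a law $\wh\pi$ on $k$-tuples of its vertices such that $\TV(\wh\pi,\pi)\to0$ in probability.
\end{proposition}

\begin{corollary}\label{cor:test}
Suppose that from $\Phi(\UA(n))$ and independent randomness one can generate a weighted tree that whp is isomorphic to a $\gamma_n$-accurate sketch, where $\gamma_n\to0$. Then $\delta_n(\Phi;S,T)\to\delta(S,T)$ for all fixed $S$ and $T$.
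\end{corollary}

\begin{proof}
Take $k=\max(|S|,|T|)$. By Bayes' formula, the density of $\UA(n,S)$ with respect to $\UA(n)$, as unlabeled trees, is
\[
L_S=\frac{\pi(\text{the first $|S|$ vertices span a copy of }S)}{\P(\UA(|S|)\cong S)}.
\]
Define $\wh L_S$ by the same formula with $\wh\pi$, and define $L_T$ and $\wh L_T$ likewise. Under the law of $\UA(n)$, Proposition~\ref{prop:posterior} gives $\E|\wh L_S-L_S|+\E|\wh L_T-L_T|\to0$. The test $\wh L_S>\wh L_T$ shows that
\[
\delta_n(\Phi;S,T)\ge\E\big[(L_S-L_T)\mathbf 1_{\{\wh L_S>\wh L_T\}}\big]\ge\E(L_S-L_T)_+-o(1).
\]
Finally, $\E(L_S-L_T)_+=\TV(\UA(n,S),\UA(n,T))$, which is also an upper bound for $\delta_n(\Phi;S,T)$.
\end{proof}

For a recursive tree $S$ on $[k]$, let $S^+$ be obtained by adding four vertices that form a path $1,z_0,z_1,z_2,z_3$ with vertex $1$. We call the new vertices the \emph{handle}, and the vertices of $S$ the \emph{core}.

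\begin{proposition}\label{prop:forget}
For every $k$ there is $c_k>0$ such that the following hold for all recursive trees $S$ and $T$ on $[k]$.
\begin{enumerate}[(a)]
\item We have $\delta_n(\sB_2;S^+,T^+)\to0$.
\item Uniformly over $2$-local rules applied to $\UA(n,S^+)$, the probability of selecting at most $e^{c_k\sqrt t}$ vertices, including a vertex of the core, tends to zero.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $d\ge5$ and $r\ge3$, combine Fact~\ref{fact:counts}, Proposition~\ref{prop:sketch} and Corollary~\ref{cor:test}.

For the other cases it suffices, by Fact~\ref{fact:counts}, to treat $\sB_2$. Fix $\eps>0$. By Fact~\ref{fact:fringe} there is $m$ such that each of $\UA(m,S)$ and $\UA(m,T)$ has a pendant path of four vertices with probability at least $1-\eps$. A tree with such a path is isomorphic to $R^+$ for one of the finitely many recursive trees $R$ on $[m-4]$. The Markov property and Proposition~\ref{prop:forget}(a) give $\limsup_n\delta_n(\sB_2;S,T)\le2\eps$.
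\end{proof}

\subsection{Dating and naming the old vertices}\label{sec:names}

In this subsection we work with $\UA(n)$ and put $\ell=\lceil\sqrt t\,\rceil$. For $0<\beta<1$, call a vertex \emph{$\beta$-old} if more than $\ell$ of its neighbors have degree at least $(1-\beta)t$. This is a property of its profile.

\begin{lemma}\label{lem:date}
Fix $0<\alpha<\beta<\beta'<1$.
\begin{enumerate}[(a)]
\item Whp no vertex $v>n^{\beta'}$ is $\beta$-old.
\item Uniformly in $v\le n^\alpha$, the probability that $v$ is not $\beta$-old is at most $n^{\alpha-\beta+o(1)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A $\beta$-old vertex $v$ has $\ell$ children that together have at least $\ell((1-\beta)t-1)$ children. Given vertices $u_1,\dots,u_\ell>v$ are all children of $v$ with probability $\prod_i(u_i-1)^{-1}$, and these probabilities sum to at most $(t+1)^\ell$. Conditionally on this event, their total number of children is a sum of independent Bernoulli variables with mean at most $\ell\log(n/v)\le\ell(1-\beta')t$. By Chernoff's bound, the failure probability is at most $n(t+1)^\ell e^{-c\ell t}\to0$ for some $c>0$.

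(b) Fix $\gamma\in(\alpha,\beta)$. The number of children of $v$ in $(n^\alpha,n^\gamma]$ is a sum of independent Bernoulli variables with mean $x=(\gamma-\alpha)t+O(1)$. It is at most $2\ell$ with probability at most $e^{-x}(ex/2\ell)^{2\ell}=n^{\alpha-\gamma+o(1)}$. Otherwise, take the first $2\ell$ of these children. If $v$ is not $\beta$-old, then some $\ell$ of them receive fewer than $\ell(1-\beta)t$ children in total after time $n^\gamma$. The expected number for any given $\ell$ of them is $\ell((1-\gamma)t+O(1))$, so this has probability at most $4^\ell e^{-c\ell t}$. Now let $\gamma\uparrow\beta$.
\end{proof}

\begin{lemma}\label{lem:atom}
Let $\xi$ be a multiset with $d$ elements, and let $P_s$ be the probability that vertex $1$ has profile $\xi$ in $\UA(s)$. Then $P_s\le4e(d+1)/s$.
\end{lemma}

\begin{proof}
The profile of vertex $1$ changes only when a new vertex attaches to it or to one of its children. Hence $P_{s'}\ge P_s/2$ for $s\le s'\le s+s/(2d+2)$. There are at least $s/(2d+2)$ such integers $s'$. The Yule tree of age $a=\log(2s)$ has each of these sizes with probability at least $1/(2es)$. By~\eqref{eq:Qnu},
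\[
\frac1{2s}\ge Q_a(\xi)\ge\frac{s}{2d+2}\cdot\frac1{2es}\cdot\frac{P_s}2.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:unique}
Whp no vertex in $[n^{1/8}]$ shares its profile with another vertex of $\UA(n)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:date} and a union bound, whp all vertices in $[n^{1/8}]$ are $0.3$-old and all $0.3$-old vertices lie in $[n^{0.32}]$. So it suffices to show that the vertices in $[n^{0.32}]$ have distinct profiles.

Fix $u<v\le n^{0.32}$. Condition on the vertex set of the subtree of $v$, of size $s_v$, and on all edges outside this subtree. The shape of the subtree is then distributed as $\UA(s_v)$. The conditioning fixes the degree of $u$, the degree of the parent of $v$, and all entries of $\xi(u)$ except possibly one entry equal to $\deg v$. If $\xi(u)=\xi(v)$, then $\deg v=\deg u$. So on this event the degrees of the children of $v$ form one prescribed multiset with $\deg u-1$ elements. Lemma~\ref{lem:atom} gives
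\[
\P\big(\xi(u)=\xi(v),\ \deg u\le4t\big)\le16e\,t\,\E[1/s_v].
\]
For every $j$ we have $\P(s_v=j)=\binom{n-j-1}{v-2}/\binom{n-1}{v-1}\le v/n$, and so $\E[1/s_v]\le(t+1)v/n$. The sum over all pairs is $O(t^2n^{3\cdot0.32-1})=o(1)$.
\end{proof}

\subsection{Constructing the sketch}\label{sec:sketch}

\begin{proof}[Proof of Proposition~\ref{prop:sketch}]
Let $M$ be the set of $0.11$-old vertices and let $\lambda$ be uniform on $M$. By Lemma~\ref{lem:date} and Markov's inequality, whp
\[
M\subset[n^{0.12}]\qquad\text{and}\qquad|M|\ge\tfrac34n^{0.1}.
\]

The edge census determines how many vertices have each profile, since a vertex occurs in it as many times as its degree. It therefore determines the forest induced by the vertices with a unique profile, and which of them are in $M$. By Lemma~\ref{lem:unique}, whp this forest contains the connected set $[n^{1/8}]$, and with it the subtree spanned by $M$. So whp the sketch can be read from the edge census. It remains to prove that it is accurate.

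Let $m=\lfloor n^{0.09}\rfloor$. Deleting the edges inside $[m]$ leaves rooted trees $H_1,\dots,H_m$. As unlabeled rooted trees they are exchangeable, and they are independent of the tree on $[m]$. By~\eqref{eq:urn} with $p=10$ and a union bound, whp
\begin{equation}\label{eq:pieces}
|H_i|\le n^{0.92}\qquad\text{and}\qquad|H_i\cap[n^{0.12}]|\le n^{0.04}\qquad\text{for all }i.
\end{equation}
This gives the required accuracy for every edge inside one of the $H_i$.

Let $y_i$ be the number of vertices of $M$ at depth at least two in $H_i$. This is a function of the unlabeled rooted tree $H_i$. Whp at most $m(4t+1)$ vertices of $M$ are not counted by the $y_i$, and so $\sum_iy_i\ge n^{0.1}/2$. Thus both $(y_i/\sum_jy_j)_i$ and $(|H_i|/n)_i$ are exchangeable probability vectors whose entries are whp at most $2n^{-0.06}$.

Condition on the tree on $[m]$ and on the multiset of the $H_i$, and suppose that this bound on the entries holds. Let $A\subset[m]$ be one side of an edge inside $[m]$. For either vector, the sum of the entries indexed by $A$ is the sum of a sample without replacement. By Hoeffding's inequality~\cite{Hoe}, it differs from $|A|/m$ by more than $n^{-0.01}$ with probability at most
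\[
2\exp\left(-\frac{2n^{-0.02}}{4mn^{-0.12}}\right)\le2\exp\big(-n^{0.01}/2\big).
\]
A union bound over the $m-1$ edges shows that whp the sketch is $O(tn^{-0.01})$-accurate.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:posterior}]
Given $G$, the order of arrival is uniform among the orderings whose initial segments are all connected. For an edge $uv$, let $f(u,v)$ be the fraction of the vertices that lie on the side of $v$. The number of increasing orderings of a rooted forest on $N$ vertices is $N!$ divided by the product of its subtree sizes. It follows that the law $\pi_1$ of the first vertex and the law $\pi$ satisfy
\begin{equation}\label{eq:post}
\frac{\pi_1(v)}{\pi_1(u)}=\frac{f(u,v)}{f(v,u)}\ \text{ for every edge }uv,\qquad
\pi(v_1,\dots,v_k)\propto\pi_1(v_1)\prod_{i=2}^kf(u_i,v_i).
\end{equation}
Here $(v_1,\dots,v_k)$ ranges over the tuples of distinct vertices with connected initial segments, and $u_i$ is the neighbor of $v_i$ among $v_1,\dots,v_{i-1}$.

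Let $\wh f(u,v)$ be the $\lambda$-measure of the side of $v$, and put $\theta=\gamma_n^{1/3}$. The edges whose two sides both have $\lambda$-measure at least $2\theta$ form a subtree $A$ of the sketch, because any edge between two such edges is again such an edge. Define $\wh\pi$ on the tuples inside $A$ by~\eqref{eq:post} with $\wh f$ in place of $f$, normalized to have total mass one. If there is no such tuple, let $\wh\pi$ be uniform on all $k$-tuples of the sketch.

Suppose that the sketch is $\gamma_n$-accurate. Then both sides of every edge of $A$ have at least $\theta n$ vertices, and $\wh f/f=1+O(\theta^2)$ on $A$. By Fact~\ref{fact:fringe}, the expected number of edges with at least $\theta n$ vertices on both sides is at most $\sum_{j\ge\theta n}n/(j(j+1))\le1/\theta$. So whp $A$ has at most $\theta^{-3/2}$ edges. Multiplying the errors along paths in $A$, we find that $\wh\pi$ agrees with $\pi(\,\cdot\mid v_1,\dots,v_k\in A)$ up to a factor $1+O(\theta^{1/2})$.

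On the same event, $A$ contains every edge with at least $3\theta n$ vertices on both sides. By~\eqref{eq:urn}, whp all edges among the first $\max(k,2)$ vertices have this property. Hence $\pi(v_1,\dots,v_k\in A)\to1$ in probability, which completes the proof.
\end{proof}

\subsection{Hiding the seed}\label{sec:hide}

The following standard second moment bound says that one unusual sample is lost among many ordinary ones once their order is discarded. We apply it twice.

\begin{lemma}\label{lem:hide}
Let $\mu$ be a probability measure on a countable set, and let $\mu_0$ have density $g$ with respect to $\mu$. For $L\ge1$ put $\eps=\mu_0(g>L)$. Let $X_0\sim\mu_0$ and $X_1,\dots,X_h\sim\mu$ be independent, and let $\cM$ be the multiset $\{X_0,\dots,X_h\}$.
\begin{enumerate}[(a)]
\item The total variation distance between $\cM$ and the multiset of $h+1$ independent samples from $\mu$ is at most $\eps+\sqrt{L/(h+1)}$.
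\item If a set $A$ is a function of $\cM$ and independent randomness, then
\[
\P\big(X_0\in A,\ \#\{i:X_i\in A\}\le K\big)\le\eps+\frac{LK}{h+1}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The density of $\cM$ with respect to the multiset of independent samples is $\frac1{h+1}\sum_ig(X_i)$. Split $g$ into $g\mathbf 1_{\{g\le L\}}$ and $g\mathbf 1_{\{g>L\}}$. Under $\mu$, the first part has variance at most $L$ and the second has mean $\eps$. This gives (a). On the event $g(X_0)\le L$, the law of $(X_0,\dots,X_h)$ is at most $L\mu^{\otimes(h+1)}$. Under $\mu^{\otimes(h+1)}$, the event in (b) has probability at most $K/(h+1)$ by symmetry.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:forget}]
Run the Yule tree $Y$ from $S^+$ until time $t=\log n$. Degrees and profiles refer to $Y$ at time $t$ unless another time is named. In this proof, the children of a vertex are those born to it after time zero. Set
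\[
x_0=15\log t,\qquad x_1=\frac{\sqrt t}{4e^5k},\qquad a=t-x_0,\qquad b=t-x_1,\qquad w=2\sqrt{t\log t}.
\]
We take $n$ large, so that $x_0<x_1$, and we define $c_k$ by $c_k\sqrt t=x_1/5$. Let $Z_i$ be the component of $z_i$ after the edges of $S^+$ are deleted. We use $Z_3$ to fix the size of the tree, $Z_1$ as the pool, and $Z_2$ to supply imitations of the core.

By Chernoff's bound, $\P(|\Poi(t)-t|>w-k-2)\le t^{-2+o(1)}$. The core has $kt$ children in expectation. So the following event $\mathcal G$ holds whp:
\begin{itemize}
\item the core vertices and $z_0$ have degrees in $[t-w,t+w]$;
\item every child of a core vertex has degree at most $t+w$;
\item every core vertex has at most $\log^2t$ children born before time $x_0$.
\end{itemize}
Children of core vertices are called \emph{early} or \emph{late} according to whether they are born before or after $x_0$.

\medskip

\emph{Step 1: removing the conditioning on the size.}
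Let $\sB^\circ$ consist of the multiset of profiles of the vertices outside $Z_3\cup\{z_2\}$ and, separately, the multiset of degrees of the neighbors of $z_2$ other than $z_3$. Then $\sB^\circ$ is independent of $Z_3$, it determines $|Y|-|Z_3|$, and $\sB_2(Y)$ is a function of $(\sB^\circ,Z_3)$. Every value of $|Z_3|$ has probability at most $1/n$, whereas
\[
\P(|Y|=n)=\binom{n-1}{k+3}n^{-(k+4)}(1-1/n)^{n-k-4}\sim\frac1{e(k+3)!\,n}.
\]
Consequently $\delta_n(\sB_2;S^+,T^+)$ is at most a constant times the total variation distance between the laws of $\sB^\circ$ under the two seeds, with no conditioning on the size.

A similar reduction applies to (b). Given $\sB^\circ$, sample $Z_3$ conditioned to bring the total size to $n$, if this is possible, and apply the rule. This chooses a set of profiles as a randomized function of $\sB^\circ$. The probability in (b) is at most a constant times the probability that this set contains the profile of a core vertex and at most $e^{x_1/5}$ of the profiles in $\sB^\circ$, counted with multiplicity.

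\medskip

\emph{Step 2: making the late children younger.}
Define $Y'$ from $Y$ by replacing the subtree of each late child, of degree $j$ say, by an independent sample from $\nu_{b,j}$. We claim that this changes the joint law of $\sB^\circ$ and the profiles of the core vertices by $o(1)$ in total variation.

The \emph{pool} is the set of vertices of $Z_1$ present at time $x_0$. The \emph{class} $(d,j)$ consists of the vertices of degree $j$ that are born after $x_0$ to pool vertices of degree $d$. Whp the pool has at least $t^{14}$ vertices, and at least half of them have degree at most $4$ at time $x_0$. Let $|d-t|\le w$ and $1\le j\le t+w$. By Fact~\ref{fact:poisson}, a pool vertex with degree $d'\le4$ at time $x_0$ contributes to the class $(d,j)$ with probability at least
\[
p_{d-d'}(a)\,\frac{q_j(a)}a\ge t^{-7},
\]
independently of the other pool vertices. So whp each of these $O(t^2)$ classes has at least $t^6$ members.

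Condition on the tree at time $x_0$ and on the final degrees of all children born after $x_0$ to its vertices. This determines the classes and whether $\mathcal G$ holds. Suppose that $\mathcal G$ holds and that the classes are as large as claimed. The subtrees of these children are independent, with laws $\nu_{a,j}$.

Make the replacements one at a time. Consider a late child of degree $j$ whose parent has degree $d$. Permuting its subtree with the subtrees of the members of the class $(d,j)$ changes no profile. So, given all other subtrees, the data in the claim depend only on the multiset of these subtrees. By~\eqref{eq:Qnu} and Fact~\ref{fact:poisson} we have $\nu_{b,j}\le t^3\nu_{a,j}$. Lemma~\ref{lem:hide}(a) shows that the replacement costs at most $t^{-3/2}$. There are at most $2kt$ late children, and the claim follows. From now on we work with $Y'$.

\medskip

\emph{Step 3: imitations of the core.}
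Consider a vertex of $Z_2$ present at time $x_1-1$. Suppose that during $[x_1-1,x_1]$ it has exactly one child, that this child has exactly one child, and that the subtree of the latter reaches exactly $k$ vertices at time $x_1$. We call these $k$ vertices an \emph{imitation}, number them $1,\dots,k$ in order of birth, and call the parent of its vertex $1$ its \emph{stem}. Different vertices produce imitations independently, with a positive probability depending only on $k$. The stem of the core is $z_0$.

The \emph{record} of an imitation is
\[
X=(\text{its shape},\ \text{the degree of its stem},\ \xi_1,\dots,\xi_k),
\]
where $\xi_i$ is the multiset of degrees of the children born to its vertex $i$ after time $x_1$. Given which vertices produce imitations, the records are independent with law
\[
\mu=\mathrm{Unif}(\text{recursive trees on }[k])\otimes\big(2+\Poi(b)\big)\otimes Q_b^{\otimes k}.
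\]
The record $X_0$ of the core is defined in the same way, with shape $S$ and with all children born after time zero. The \emph{key} of a record is the vector $(\kappa_0,\dots,\kappa_k)$ of the degrees of the stem and of the vertices $1,\dots,k$. A record determines its key and the profiles of its $k$ vertices.

Let $F$ list, for each core vertex $i$, the final subtrees of its early children, and let $F_i$ be the multiset of the degrees of these children. Let $\kappa$ be the key of $X_0$. The law of $F$ does not depend on $S$. Given $F$, the coordinates of $\kappa$ are independent, with
\begin{equation}\label{eq:key}
\kappa_0\sim2+\Poi(t),\qquad\kappa_i\sim\deg_{S^+}(i)+|F_i|+\Poi(a).
\end{equation}
A bounded shift of $\Poi(a)$ costs $O(t^{-1/2})$ in total variation. Hence the laws of $(F,\kappa)$ under $S$ and under $T$ are at distance $o(1)$.

Call an imitation \emph{matching} if its key is $\kappa$, and let $X_1,\dots,X_h$ be the records of the matching imitations. Whp $Z_2$ has at least $e^{x_1}/t$ vertices at time $x_1-1$. On $\mathcal G$, Fact~\ref{fact:poisson} shows that $\mu$ gives mass at least $t^{-3k-3}$ to the key $\kappa$. Therefore
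\begin{equation}\label{eq:many}
h\ge e^{3x_1/4}\quad\text{whp}.
\end{equation}

Let $R$ consist of $Z_0$, $Z_1$, and what is left of $Z_2$ when the matching imitations and their descendants are deleted and their stems are marked. The law of $R$ given $(F,\kappa)$ does not depend on $S$. Given $(F,\kappa,R)$, the records $X_0,\dots,X_h$ are independent. The record $X_0$ has its law given $(F,\kappa)$, and the others have the law $\mu_\kappa$, which is $\mu$ conditioned on the key $\kappa$. Let $\cM=\{X_0,\dots,X_h\}$ be the multiset of these records.

We claim that \emph{the conditional law of $\sB^\circ(Y')$ given $(F,\kappa,R,X_0,\dots,X_h)$ depends only on $(F,\kappa,R,\cM)$, through a rule that does not involve $S$.} There are four kinds of vertices to account for.
\begin{itemize}
\item The profiles of the vertices of $R$, including the partial profile of $z_2$, are determined by $R$ and $\kappa$. Indeed, the only deleted neighbor of a marked stem or of $z_0$ has degree $\kappa_1$.
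\item The profiles in the subtrees of the early children are determined by $F$ and $\kappa$.
\item The multiset of profiles in the core and the matching imitations is determined by $\cM$.
\item Every other vertex lies in the subtree of a late child of the core, or of a child born after $x_1$ to a matching imitation. These subtrees are conditionally independent. By the definition of $Y'$, each one whose root has degree $j$ has law $\nu_{b,j}$, whether it hangs from the core or from an imitation. The profiles in such a subtree depend only on the subtree and on the degree $\kappa_i$ of the vertex from which it hangs. The number of subtrees with given $i$ and $j$ is the total multiplicity of $j$ in the components $\xi_i$ of the records in $\cM$, minus its multiplicity in $F_i$.
\end{itemize}
This proves the claim.

\medskip

\emph{Step 4: the record of the core is not too unusual.}
Write $X_0=(S,\kappa_0,F_1+\xi_1',\dots,F_k+\xi_k')$, where $+$ denotes the union of multisets. The $\xi_i'$ are independent with law $Q_a$, and independent of $(F,\kappa_0)$. The density with respect to $\mu$ of the law of $X_0$ given $F$, evaluated at $X_0$, is
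\[
(k-1)!\cdot\left[\frac{p_{\kappa_0-2}(t)}{p_{\kappa_0-2}(b)}\prod_{i=1}^k\frac{Q_a(\xi_i')}{Q_b(\xi_i')}\right]\cdot\prod_{i=1}^k\frac{Q_b(\xi_i')}{Q_b(F_i+\xi_i')}.
\]
By~\eqref{eq:chi} and Fact~\ref{fact:poisson}, the expression in brackets has mean at most
\[
\exp\left(\frac{x_1^2}b+\frac{ke^5x_1^2}{\sqrt t}\right)\le e^{1+x_1/4},
\]
so whp it is at most $e^{x_1/3}$. Adding an element $j$ to a multiset multiplies its $Q_b$-probability by $q_j(b)$ divided by the new multiplicity of $j$. On $\mathcal G$, the last product is therefore at most $(2t^4)^{k\log^2t}=e^{o(x_1)}$.

Conditioning both laws on the key multiplies the density by at most the reciprocal of the probability of $\kappa$ given $F$. On $\mathcal G$ this reciprocal is at most $t^{3k+3}$, by~\eqref{eq:key} and Fact~\ref{fact:poisson}. Thus the density $g$, with respect to $\mu_\kappa$, of the law of $X_0$ given $(F,\kappa)$ satisfies
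\begin{equation}\label{eq:density}
g(X_0)\le e^{x_1/2}\quad\text{whp}.
\end{equation}

\medskip

\emph{Step 5: conclusion.}
Apply Lemma~\ref{lem:hide}(a) with $L=e^{x_1/2}$, conditionally on $(F,\kappa,R)$. By~\eqref{eq:many} and~\eqref{eq:density}, the law of $(F,\kappa,R,\cM)$ changes by $o(1)$ if $\cM$ is replaced by $h+1$ independent samples from $\mu_\kappa$. After this replacement, the seed enters only through the law of $(F,\kappa)$. So the laws of $(F,\kappa,R,\cM)$ under $S$ and under $T$ are at distance $o(1)$. By Step 3 the same holds for $\sB^\circ(Y')$, and Steps 1 and 2 give part (a).

For part (b), a set of profiles chosen as a randomized function of $\sB^\circ(Y')$ is, by Step 3, a randomized function of $(F,\kappa,R,\cM)$. Let $A$ be the set of records in which one of the $k$ vertices has a chosen profile. The event at the end of Step 1 implies that $X_0\in A$ and that at most $e^{x_1/5}$ of the $X_i$ lie in $A$. By Lemma~\ref{lem:hide}(b), its probability is at most $o(1)+e^{x_1(1/2+1/5-3/4)}=o(1)$. This bound does not depend on the rule.
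\end{proof}

\section{Large subtrees and root finding}\label{sec:rest}

\begin{proof}[Proof of Theorem~\ref{thm:size}(b)]
Choose integers $J=J(n)\to\infty$ with $21tJ\le s$. Let $\lambda$ be the empirical measure of $J$ independent uniform vertices of $\UA(n)$. In a depth-first ordering of the vertices, one side of every edge is an interval. By the Dvoretzky--Kiefer--Wolfowitz inequality, the sketch defined by $\lambda$ is whp $J^{-1/3}$-accurate. By the bound on the diameter, whp it has at most $s$ vertices.

Let $\tau$ be a tree with $J$ numbered points, not necessarily distinct, that span it. An embedding of $\tau$ is determined by the images of these points. Hence, given $G=\UA(n)$, the sample spans a tree isomorphic to $\tau$ with its numbered points with probability $|\mathrm{Aut}(\tau)|\,N_\tau(G)/n^J$. So from $\sV_s(G)$ we can generate the isomorphism type of the sketch, except on the event that it has more than $s$ vertices. Corollary~\ref{cor:test} applies.
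\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:root}]
(a) We have $\sigma_3\le\sigma_\infty$, and $\sigma_\infty(n,K)$ is the expected maximum of $\pi_1(A)$ over sets $A$ of at most $K$ vertices. From $\sB_3$, compute the sketch of Proposition~\ref{prop:sketch} and the law $\wh\pi$ of Proposition~\ref{prop:posterior} with $k=1$. Choose a set of at most $K$ profiles with the largest $\wh\pi$-measure. Whp each of them belongs to exactly one vertex. The success probability is at least $\sigma_\infty(n,K)-2\E\,\TV(\wh\pi,\pi)-o(1)$, uniformly in $K$.

(b) By Fact~\ref{fact:fringe}, choose $m$ such that with probability at least $1-\eps$ the tree $\UA(m)$ has a pendant path of four vertices that avoids vertex $1$. Regard this path as a handle. The first vertex then lies in the core, and Proposition~\ref{prop:forget}(b) gives the first assertion with $c=c_{m-4}$.

For the second assertion, put $\ell=\lceil\sqrt t/10\rceil$ and select the vertices with more than $\ell$ neighbors of degree at least $t$. The numbers of children of distinct vertices are the loads of bins into which balls are thrown independently, so they are negatively associated~\cite{DuRa}. This remains true after conditioning on the parents of some of the vertices.

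Whp vertex $1$ has $(1+o(1))\sqrt t$ children in $[e^{\sqrt t}]$. By the central limit theorem, each of them receives at least $t$ children after time $e^{\sqrt t}$ with probability tending to $\P(N(0,1)\ge1)>0.15$. By Chebyshev's inequality, vertex $1$ is selected whp.

Now let $v=e^{y\sqrt t}$ with $y\ge1$. If $v$ is selected, then $\ell$ of its children have at least $t-1$ children each. The number of children of a vertex $u$ has mean at most $t-\log(u-1)$. A union bound, negative association and Bernstein's inequality give
\[
\P(v\text{ is selected})\le\frac1{\ell!}\left(\sum_{u>v}\frac1{u-1}\exp\Big(-\frac{(\log(u-1)-1)^2}{2t}\Big)\right)^{\ell}\le\big(C_1e^{-y^2/3}\big)^\ell
\]
for an absolute constant $C_1$ and large $n$. If $y$ exceeds a suitable constant $C$, this is at most $e^{-2y\sqrt t}=v^{-2}$. Summing over $v$ shows that whp all selected vertices lie in $[e^{C\sqrt t}]$.
\end{proof}

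\section{Discussion}\label{sec:discussion}

\subsection{Comparison to~\cite{BEMR}}

The statistics of~\cite{BEMR} count embeddings of a fixed tree together with a bounded number of additional vertices, which may lie anywhere. Grouping these configurations by the subtree that they span writes each statistic as a linear combination of subtree counts. The subtrees involved have unbounded diameter and, whp, $O(\log n)$ vertices. Our results separate these two ways of being global. By Theorem~\ref{thm:size}, the size cannot be reduced by more than a factor of order $\log\log n$. By Theorem~\ref{thm:main}, the diameter can be reduced to five with no asymptotic loss, and no further.

The methods also differ. The argument of~\cite{BEMR} bounds $\delta(S,T)$ from below using two moments of a martingale. We approximate the likelihood ratio itself, which is why our test attains $\delta(S,T)$. We do not reprove that $\delta(S,T)>0$, and we rely on~\cite{BEMR} for the fact that the two limits in Theorem~\ref{thm:main} differ.

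\subsection{Open problems}

\begin{enumerate}
\item Theorem~\ref{thm:size} leaves a gap of order $\log\log n$. What is the true order of the threshold for $\sV_s$, and is the threshold sharp?

\item What is the critical diameter when attachment is proportional to the degree raised to a power $\alpha\in(0,1]$? For $\alpha=1$ the degree sequence already carries information about the seed~\cite{BMR}. We conjecture that Theorem~\ref{thm:main} holds unchanged for $\alpha<1/2$, and that diameter three retains all the information for $1/2<\alpha\le1$.

\item Our test matches profiles exactly. Does a bounded radius still suffice if each ball is observed with independent noise?

\item Our seeds are fixed. How fast can they grow with $n$ before the balls of radius two begin to detect them?
\end{enumerate}

\appendix

\section{Facts about subtree counts and the Poisson distribution}\label{app:facts}

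\begin{proof}[Proof of Fact~\ref{fact:counts}]
The number of embeddings of $\tau$ in $G$ is $|\mathrm{Aut}(\tau)|\,N_\tau(G)$. If $\diam(\tau)\le4$, then $\tau$ has a vertex within distance two of all the others. The number of embeddings that send this vertex to $v$ depends only on $\xi(v)$. Summing over $v$ shows that $\sB_2$ determines $\sD_4$. The ball of radius three around $v$ displays the profiles of $v$ and of its neighbors, so $\sB_3$ determines the edge census.

For an oriented edge $uv$, the pair $(\xi(u),\xi(v))$ is determined by the \emph{edge ball}, which is the subtree of vertices within distance two of $u$ or $v$, with the oriented edge distinguished. Let $n_\rho$ be the number of oriented edges of $G$ whose edge ball has type $\rho$. The number of embeddings of $\rho$ in $G$ is $\sum_{\rho'}e(\rho,\rho')\,n_{\rho'}$, where $e(\rho,\rho')$ counts the embeddings of $\rho$ in $\rho'$ that respect the distinguished edge. This number is determined by $\sD_5$, since $\diam(\rho)\le5$. We have $e(\rho,\rho)>0$, and $e(\rho,\rho')=0$ if $\rho'\ne\rho$ and $|\rho'|\le|\rho|$. So the $n_\rho$ are recovered by downward induction on $|\rho|\le|G|$.
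\end{proof}

\begin{proof}[Proof of Fact~\ref{fact:fringe}]
The formula for the mean is classical; see~\cite{HJ}. Given its vertex set, the subtree of a vertex has a uniform shape. So the number of subtrees with a given shape on $m$ vertices has mean $n/(m+1)!$. Changing the parent of one vertex affects only the subtrees rooted on two ancestral lines, and each line carries at most one subtree of size $m$. The count therefore changes by at most two. The tail bound follows from McDiarmid's inequality.
\end{proof}

\begin{proof}[Proof of Fact~\ref{fact:poisson}]
The Cauchy--Schwarz inequality gives
\[
(q_j(a)-q_j(b))^2\le(a-b)\int_b^ap_{j-1}(x)^2\,dx,
\qquad
\frac1{q_j(b)}\le\left(\int_{b-\sqrt t}^bp_{j-1}(y)\,dy\right)^{-1}\le\frac1t\int_{b-\sqrt t}^b\frac{dy}{p_{j-1}(y)}.
\]
Multiply these bounds, sum over $j$, and use~\eqref{eq:chi}. In the range of integration we have $(x-y)^2/y\le4t/(t-2\sqrt t)\le5$, which proves the first assertion.

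If $|j-t|\le w+\sqrt t$, then $|j-b|\le(2+o(1))\sqrt{t\log t}$. By Stirling's formula,
\[
\log p_j(b)=-\frac{(j-b)^2}{2b}-\frac12\log(2\pi b)+o(1)\ge-\Big(\frac52+o(1)\Big)\log t .
\]
Finally, $q_j(b)\ge p_{\lfloor t+w\rfloor}(b)$ for $1\le j\le t+w$.
\end{proof}

\end{document}
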